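# The Worst-Case Cost of Renewal in Mutual Information Accumulation under Independent Fading: A Square-Root Law and a Packet-Length Threshold at 1.691

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much throughput a wireless multi-hop network can lose by clearing partial packet information after every hop, and whether shorter packets can recover the loss. We consider interference-free networks of at most $N$ nodes with arbitrary block-fading distributions, independent across links. There is no coding across packets and no feedback on the amount of undecoded information. The benchmark is the best policy with full mutual information accumulation (MIA). We compare it with renewal accumulation in which each transmitter chooses the neighbors it addresses and packets are shorter by a fixed factor $\rho\ge1$.

For $\rho=1$, the worst-case ratio between the two capacity regions is $\Theta(\sqrt N)$. As $\rho$ grows, the ratio has a phase transition at the harmonic constant of bin packing, $h=1+\frac12+\frac16+\frac1{42}+\cdots\approx1.691$. For $\rho<h$ it is $\Theta(N^{\alpha(\rho)})$, with an explicit positive exponent. For $\rho=h$ it is $(\ln N)^{2+o(1)}$, and for $\rho>h$ it is $\Theta(\ln N)$. One distributed backpressure algorithm attains all the upper bounds, for any number of commodities.

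## I. Introduction

In a wireless multi-hop network, a transmission is overheard by many nodes that cannot decode it. With rateless codes, these nodes can store what they hear and decode once the accumulated mutual information reaches the entropy of the packet. A routing protocol must then decide how long such partial information is kept. Keeping it until delivery requires nodes to track packets that they do not hold. Clearing it after each hop is much simpler, but wastes information.

Routing of several packet streams (*commodities*) is commonly based on the backpressure principle of Tassiulas and Ephremides [1]. Neely and Urgaonkar [2] extended it to unreliable broadcast links. Their *Diversity Backpressure* (DIVBAR) algorithm is throughput-optimal when failed receptions are discarded. Yang, Liu and Draper [3] studied throughput with *mutual information accumulation* (MIA) over fixed-rate links.

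The work closest to ours is that of Feng and Molisch [4], who combined DIVBAR with MIA over fading links. They introduced *Renewal MIA* (RMIA), in which partial information is cleared as soon as some neighbor decodes. Ref. [4] characterizes the RMIA capacity region, achieves it with the DIVBAR-RMIA algorithm, and proves that a variant which retains partial information does at least as well. It gives no bound on the loss caused by renewal, although its simulations show that the differences between the schemes depend on the packet length.

The gain from accumulation has been quantified mainly for deterministic links. Ref. [5] studies minimum-energy routing with accumulation, and Refs. [6], [7] optimize the delay and energy of a packet under MIA. For broadcast in the plane, Khabbazian and Gharouni Saffar [8] proved that the worst-case gain of energy accumulation is constant for path-loss exponents above two and logarithmic at two. Those bounds do not cover fading, where the chance receptions of a node from different transmitters can complement each other.

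This paper determines the worst-case loss over all independent fading distributions, as a function of the packet-length ratio. Giving the restricted scheme an advantage, here shorter packets, is in the spirit of resource augmentation [9]. Under the model of Section II, we obtain the following results.

- With equal packet lengths, the worst-case throughput loss of renewal is a factor $\Theta(\sqrt N)$, provided that a transmitter may choose which neighbors it addresses. Without that choice, the loss can be infinite on three nodes.
- With packets shorter by a factor $\rho$, the worst-case loss is polynomial in $N$ exactly when $\rho<h\approx1.691$. We determine it up to constants for every fixed $\rho\ge1$ other than $h$, and up to a power of $\ln\ln N$ at $h$.
- A distributed algorithm attains the upper bounds for all $\rho$ simultaneously. It routes one copy of each packet and stores at most one partial packet per link. The benchmark may be centralized and may keep many copies.

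The constant $h$ and its extremal property come from bin packing [10], [11]. Our main tool is a tail comparison between a sum of receptions from several transmitters and the sums from each transmitter alone. It is related in form to an inequality of Montgomery-Smith and Pruss [12], which compares a sum of independent variables with an i.i.d. sum from their mixture, up to an absolute dilation constant. Here the exact dilation is the issue, and their inequality is not used.

Section II sets up the model, and Section III states the comparison of the capacity regions. Sections IV and V describe and analyze the algorithm. Section VI constructs the networks for the lower bounds, and Section VII concludes. The longer proofs are in the Appendices.

## II. Network Model

We use the network model of [4], allowing general fading distributions. There are at most $N$ nodes, with $N\ge16$, and the directed graph of links is strongly connected. The set of neighbors that hear node $n$ is $\mathcal K_n$. Time is slotted and links do not interfere. In a timeslot, each node may transmit coded symbols of one packet that it has originated or decoded.

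Information is measured in units of a reference packet entropy $H_0$. A transmission by node $n$ delivers a random amount $R_{nk}\ge0$ to node $k$. These amounts are independent across links and i.i.d. across timeslots. Their distributions are known, and are arbitrary except that $\Pr\{R_{nk}>0\}>0$ on every link. We set $R_{nk}=0$ for $k\notin\mathcal K_n$. Decisions are made before the fading of the timeslot is drawn.

Packets destined for node $c$ form commodity $c$. Arrivals at node $n\ne c$ are i.i.d. across timeslots, independent of the fading, and bounded by $A_{\max}$, with mean $\lambda_n^{(c)}$. The network starts empty.

### A. Transmission schemes

Suppose that every packet has entropy $\rho$. We consider three schemes.

- **Full MIA.** A node can decode a packet once its receptions of that packet, from all transmitters, total at least $\rho$. Any number of nodes may keep and transmit copies.
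- **Single-link accumulation (SL).** A node can decode only when its receptions from one transmitter total at least $\rho$. Nothing has to be cleared, and copies are allowed.
- **Addressed RMIA (ARMIA).** Node $n$ works in *epochs*. It picks a packet and a nonempty set $\mathcal A\subseteq\mathcal K_n$, and transmits until a node of $\mathcal A$ decodes from the receptions of this epoch alone. One node then keeps the packet, and all partial information about it is cleared.

The RMIA scheme of [4] is the case $\mathcal A=\mathcal K_n$. The set $\mathcal A$ plays the role of the forwarder list in opportunistic routing [13].

Some such freedom is necessary. Let a source deliver $1$ per timeslot to a bystander and $1/2$ to the destination, and let the only other links lead back to the source. With unit packets, the bystander ends every RMIA epoch after one timeslot, so nothing is ever delivered.

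### B. Feedback and notation

Policies may be centralized and randomized, subject to one restriction.

**Feedback assumption.** While the total that a node has received of a packet is below the packet entropy, decisions depend on those receptions only through that fact.

The ACK/NACK signals of both algorithms in [4] satisfy this assumption.

We may attach to each packet its own independent arrays $R_{nk}[1],R_{nk}[2],\dots$, where $R_{nk}[i]$ is the amount that $k$ receives from the $i$th transmission of this packet by $n$. Define

$$S_{nk}(t)=\sum_{i=1}^tR_{nk}[i],\qquad T_{n,\mathcal A}=\min\Big\{t:\max_{k\in\mathcal A}S_{nk}(t)\ge1\Big\},\qquad \overline T_{n,\mathcal A}=\mathbb E\,T_{n,\mathcal A}.$$

Thus $T_{n,\mathcal A}$ is the length of an ARMIA epoch with unit packets. Considering disjoint blocks of $t$ transmissions gives $\Pr\{T_{n,\mathcal A}>it\}\le\Pr\{T_{n,\mathcal A}>t\}^i$. Hence $T_{n,\mathcal A}$ has finite moments, and

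$$\Pr\{T_{n,\mathcal A}\le t\}\le t/\overline T_{n,\mathcal A}.\tag{1}$$

## III. Network Capacity Regions: Renewal versus Full Accumulation

As in [2], [4], a policy is *rate stable* if, for all $n$ and $c$, the delivery rate of commodity $c$ packets from source $n$ converges almost surely to $\lambda_n^{(c)}$. The *network capacity region* of a scheme consists of the matrices $(\lambda_n^{(c)})$, in packets per timeslot, that admit a rate stable policy. Our proofs apply to every arrival distribution with the given means. Showing the packet entropy as an argument, we have

$$\Lambda_{\rm RMIA}(1)\subseteq\Lambda_{\rm ARMIA}(1)\subseteq\Lambda_{\rm SL}(1)\subseteq\Lambda_{\rm MIA}(1).$$

For $\rho\ge1$, the *price of renewal* is

$$G(N,\rho)=\inf\big\{G:\ \rho\,\Lambda_{\rm MIA}(\rho)\subseteq G\,\Lambda_{\rm ARMIA}(1)\text{ for every network with at most }N\text{ nodes}\big\}.$$

The factor $\rho$ converts packet rates into information rates.

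The analysis rounds each reception down to a unit fraction. Put $f(0)=0$ and $f(r)=1/\lceil1/r\rceil$ for $r>0$. Then

$$f(r)=\sum_{j\ge1}\frac{\mathbf 1\{r\ge1/j\}}{j(j+1)},\qquad \frac r{1+r}\le f(r)\le\min\{r,1\}.\tag{2}$$

We first record some properties of a link that is unlikely to deliver a unit packet within $t$ transmissions. Link indices are omitted.

**Lemma 1.** *Let $t\ge1$ be an integer with $p=\Pr\{S(t)\ge1\}\le1/2$. Then*

$$t\,\mathbb E\min\{R,1\}\le4,\tag{3}$$

$$t\Pr\{R\ge1/j\}\le10j\,p^{1/j}\qquad(j=1,\dots,t),\tag{4}$$

$$t\ln\mathbb E\,e^{\theta f(R)}\le12\theta+10\sum_{1\le j\le\theta}\frac\theta j\,(pe^\theta)^{1/j}\qquad(\theta\ge1).\tag{5}$$

*Proof.* Add the variables $\min\{R[i],1\}$ until the sum reaches $1$ or $t$ terms have been used. The stopped sum is at most $2$, and the expected number of terms is at least $t/2$. Wald's identity gives (3).

Let $\pi=\Pr\{R\ge1/j\}$ and $b=\lfloor t/j\rfloor\ge t/(2j)$. By (3), $b\pi\le4$. If each of $j$ disjoint blocks of length $b$ contains a reception of at least $1/j$, then $S(t)\ge1$. Hence $p^{1/j}\ge1-e^{-b\pi}\ge b\pi/5$, which gives (4).

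Telescoping shows that

$$e^{\theta f(R)}\le e^{\theta/(t+1)}+\sum_{j\le t}\mathbf 1\{R\ge1/j\}\big(e^{\theta/j}-e^{\theta/(j+1)}\big).$$

Therefore

$$t\ln\mathbb E\,e^{\theta f(R)}\le\theta+\sum_{j\le t}t\Pr\{R\ge1/j\}\,\frac{\theta e^{\theta/j}}{j(j+1)}.$$

By (2) and (3), the terms with $j>\theta$ total at most $4e\theta$. Applying (4) to the others gives (5). ∎

### A. The exponent and the threshold

Let $\nu_1=1$ and $\nu_{i+1}=\nu_i(\nu_i+1)$, so that the numbers $\nu_i+1$ form Sylvester's sequence $2,3,7,43,\dots$. Define

$$h=\sum_{i\ge1}\frac1{\nu_i}=1.69103\ldots$$

For a tuple $\mathbf j=(j_1,\dots,j_m)$ of positive integers, write

$$v(\mathbf j)=\sum_{i=1}^m\frac1{j_i},\qquad\sigma(\mathbf j)=\sum_{i=1}^m\frac1{j_i+1}.$$

For $1\le\rho<h$, define

$$\alpha(\rho)=\max\left\{\frac{1-\sigma(\mathbf j)}m:\ m\ge1,\ \ \mathbf j=(j_1,\dots,j_m),\ \ v(\mathbf j)\ge\rho\right\}.\tag{6}$$

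**Lemma 2.**

(a) *If $r_1,\dots,r_m\ge0$ and $F=\sum_if(r_i)<1$, then $\sum_ir_i\le h-(1-F)$.*

(b) *For $1\le\rho<h$, the maximum in (6) exists and is positive.*

(c) *For every $\rho\ge1$ and integer $D\ge1$, there is an $\eta\in(0,1)$ such that no tuple of length at most $D$ has $\rho-\eta<v(\mathbf j)<\rho$.*

Part (a) is a form of the classical bin-packing bound [10], [11]. Appendix A proves all three parts.

The tuple $(1)$ gives $\alpha(1)=1/2$. For $\rho>1$, a feasible tuple has $m\ge2$ and $\sigma\ge v/2>1/2$, so $\alpha(\rho)<1/4$. The tuples $(1,j)$ show that $\alpha(\rho)\to1/4$ as $\rho\downarrow1$. The tuples $(1,2)$ and $(1,2,6)$ give $\alpha(3/2)\ge1/12$ and $\alpha(5/3)\ge1/126$.

### B. The price of renewal

**Theorem 1.** *Under the model of Section II, fix $\rho\ge1$ and let $N\to\infty$. With constants depending only on $\rho$:*

(a) *If $\rho<h$, then $G(N,\rho)=\Theta(N^{\alpha(\rho)})$. In particular, $G(N,1)=\Theta(\sqrt N)$.*

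(b) *If $\rho=h$, then $G(N,\rho)=\Omega\big((\ln N)^2/(\ln\ln N)^3\big)$ and $G(N,\rho)=O\big((\ln N)^2\ln\ln N\big)$.*

(c) *If $\rho>h$, then $G(N,\rho)=\Theta(\ln N)$.*

*The same bounds hold if $\Lambda_{\rm SL}(1)$ replaces $\Lambda_{\rm ARMIA}(1)$ in the definition of $G$.*

The upper bounds are proved for ARMIA in Theorem 2, and the lower bounds for SL in Theorem 3. Theorem 1 follows because $\Lambda_{\rm ARMIA}(1)\subseteq\Lambda_{\rm SL}(1)$. In particular, no other rule for timing the renewals improves these bounds, as long as decoding relies on one transmitter.

The square root is a birthday effect. Suppose that a transmitter gives each of $K$ relays almost a whole packet with probability $1/K$. Alone, it must hit one relay twice, which takes about $\sqrt K$ timeslots. If all relays remember a little from the previous hop, one hit suffices.

More generally, a reception just below $1/j$ is worth almost $1/j$ under full MIA. A transmitter acting alone needs $j+1$ such receptions, so to that transmitter it is worth only $1/(j+1)$. The bound in Lemma 2(a) limits how much different transmitters can gain from this rounding.

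## IV. Diversity Backpressure Routing with Addressed Renewal

Let $Q_n^{(c)}(\tau)$ be the number of commodity $c$ packets held by node $n$ at the start of timeslot $\tau$, with $Q_c^{(c)}=0$. A packet under transmission counts in this backlog until it is forwarded. For a backlog matrix $\mathbf Q$, define

$$\omega_n(\mathbf Q)=\max\left\{0,\ \max_c\ \max_{\emptyset\ne\mathcal A\subseteq\mathcal K_n}\frac{\min_{k\in\mathcal A}\big(Q_n^{(c)}-Q_k^{(c)}\big)}{\overline T_{n,\mathcal A}}\right\}.\tag{7}$$

Under **DIVBAR-ARMIA**, packets have unit entropy and each node $n$ repeats the following steps.

1. Read the backlogs of node $n$ and its neighbors, and compute $\omega_n$.
2. If $\omega_n=0$, stay silent for one timeslot and return to step 1. Otherwise choose a maximizing pair $(c,\mathcal A)$ in (7).
3. Transmit one commodity $c$ packet in consecutive timeslots until a node of $\mathcal A$ decodes it.
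4. Forward the packet to a successful node of $\mathcal A$. Clear all other copies and all partial information about it.

Enlarging $\mathcal A$ cannot increase $\overline T_{n,\mathcal A}$. It therefore suffices to examine, for each commodity, the $|\mathcal K_n|$ prefixes of the neighbors sorted by decreasing differential backlog. The denominators depend only on local statistics:

$$\overline T_{n,\mathcal A}=\sum_{t\ge0}\ \prod_{k\in\mathcal A}\Pr\{S_{nk}(t)<1\}.$$

The epoch structure is that of DIVBAR-RMIA [4]. Dividing by the mean epoch length is the usual ratio rule for renewal systems [14].

## V. Performance Analysis

Define

$$\Gamma_\rho(N)=\begin{cases}N^{\alpha(\rho)},&1\le\rho<h,\\ (\ln N)^2\ln\ln N,&\rho=h,\\ \ln N,&\rho>h.\end{cases}$$

Below, $C$ denotes a constant that depends only on $\rho$ and may change between occurrences. We first bound what several transmitters can achieve together under a fixed schedule. We then bound the cost of routing one packet adaptively, and finally apply Lyapunov drift analysis.

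### A. Combining receptions from several transmitters

**Lemma 3.** *For each $\rho\ge1$ there is a constant $C$ with the following property. Let $\mathcal B$ be a nonempty set of at most $K$ receivers. For each $n$ in a nonempty set of transmitters, let $x_n$ and $t_n$ be positive integers with*

$$\sum_{k\in\mathcal B}\Pr\{S_{nk}(t_n)\ge1\}\le\frac12.\tag{8}$$

*Put $u=\sum_nx_n/t_n$, and let $P$ be the probability that $\sum_nS_{nk}(x_n)\ge\rho$ for some $k\in\mathcal B$.*

(a) *If $\rho<h$, then $P\le CK^{\alpha(\rho)}u$.*

(b) *If $\rho=h$ and $u\le1/(C\ell\ln\ell)$, where $\ell=\ln(8K)$, then $P\le1/2$.*

(c) *If $\rho>h$ and $u\le1/C$, then $P\le1/2$.*

Appendix B gives the proof. Condition (8) says that transmitter $n$ alone is unlikely to succeed within $t_n$ transmissions. The quantity $u$ adds up the fractions of these times that the schedule uses.

### B. The cost of delivering one packet

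A *single-packet strategy* starts with one packet of entropy $\rho$ at a source $s$. It uses full MIA, obeys the feedback assumption, and may use any randomness independent of the packet's arrays. It must deliver the packet to its destination $c$ almost surely. Let $X_n$ be the number of transmissions made by node $n$.

**Lemma 4.** *Let $Q_n\ge0$ and $w_n\ge0$ be numbers such that $Q_c=0$ and*

$$\min_{k\in\mathcal A}(Q_n-Q_k)\le w_n\overline T_{n,\mathcal A}\quad\text{for all }n\text{ and all nonempty }\mathcal A\subseteq\mathcal K_n.\tag{9}$$

*Then every single-packet strategy with finite $\mathbb EX_n$ for all $n$ satisfies*

$$Q_s\le C\,\Gamma_\rho(N)\sum_nw_n\,\mathbb EX_n.$$

The proof, in Appendix C, applies Lemma 3 at the levels between $0$ and $Q_s$ and integrates over them. The feedback assumption ensures that, until a level is crossed, the schedule cannot react to the receptions of the nodes below it.

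### C. Throughput guarantee of DIVBAR-ARMIA

**Theorem 2.** *For every $\rho\ge1$ there is a constant $C_\rho$ such that the following holds in every network of Section II. If*

$$C_\rho\,\Gamma_\rho(N)\,\big(\lambda_n^{(c)}\big)\in\Lambda_{\rm MIA}(\rho),$$

*then DIVBAR-ARMIA is rate stable for the input rates $(\lambda_n^{(c)})$, and*

$$\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\sum_{n,c}\mathbb E\,Q_n^{(c)}(\tau)<\infty.\tag{10}$$

*Consequently, $G(N,\rho)\le\rho\,C_\rho\Gamma_\rho(N)$.*

The proof is in Appendix D. The algorithm does not use $\rho$, so the guarantees for all packet-length ratios hold together.

## VI. Worst-Case Networks

One family of networks gives all three lower bounds. It combines the birthday effect with a harmonic sum of weak receptions from earlier hops. A harmonic sum is also behind the logarithmic gain in [8].

Fix a tuple $\mathbf j=(j_1,\dots,j_m)$, integers $M,K\ge1$, and reals $g\ge1$ and $\delta\in(0,1/2]$. Call a link *strong* if it delivers $\rho$ in every timeslot.

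The network has *hubs* $1,\dots,2M$. Its only traffic goes from hub $1$ to hub $2M$. For each $l=M,\dots,2M-1$, there is a *stage* $l$ with $m$ *helpers* and $K$ *relays*. The links are as follows.

- Strong links lead from hub $l$ to hub $l+1$ for $l<M$, and from hub $2M$ back to hub $1$.
- In stage $l$, strong links lead from hub $l$ to the first helper, cyclically from each helper to the next if $m>1$, and from each relay to hub $l+1$.
- Each hub $l'\le l$ delivers the deterministic amount $1/[g(l+1-l')]$ to every relay of stage $l$.
- Helper $i$ has independent on-off links to the relays of its stage. Each delivers $(1-\delta)/j_i$ with probability $p_i=K^{-1/(j_i+1)}/g$, and $0$ otherwise.

The network is strongly connected and has $M(K+m+2)$ nodes.

**Theorem 3.** *Suppose that*

$$g^m\le K^{1-\sigma(\mathbf j)}\qquad\text{and}\qquad v(\mathbf j)+\frac1g\sum_{i=1}^M\frac1i>\rho.\tag{11}$$

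*For sufficiently small $\delta$, full MIA with packets of entropy $\rho$ supports the rate $1/(5m)$ in this network, using one copy of each packet. No SL policy with unit packets supports a rate above $6m^2/g$. The ratio between the regions is therefore at least $g/(30m^3)$, and suitable parameters give the lower bounds of Theorem 1.*

Appendix E contains the proof. It also shows that the link distributions can be made continuous, as assumed in [4], and that the threshold disappears if links may be correlated.

## VII. Conclusions

In interference-free networks with independent fading and ACK/NACK-type feedback, remembering receptions across hops can raise throughput by a factor of order $\sqrt N$ over addressed renewal, and by no more. Shortening the renewal packets by any fixed factor above one brings the exponent below $1/4$. A factor above $h\approx1.691$ makes the worst-case loss logarithmic, and no fixed factor does better. A distributed backpressure algorithm attains these guarantees.

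The results are worst-case statements over fading distributions. We do not claim that a particular family, such as Rayleigh fading, attains the polynomial orders. At $\rho=h$, a factor of order $(\ln\ln N)^4$ separates our bounds.

## Appendix A: Proof of Lemma 2

**(a)** We claim, for every $l\ge1$, that

$$\sigma(\mathbf j)<\frac1{\nu_l}\quad\Longrightarrow\quad v(\mathbf j)<\sum_{i\ge l}\frac1{\nu_i}.$$

Use induction on the length of $\mathbf j$, the empty tuple being trivial. The hypothesis forces $j_i\ge\nu_l$ for all $i$.

If some $j_i=\nu_l$, delete it. The remaining tuple has $\sigma<1/\nu_l-1/(\nu_l+1)=1/\nu_{l+1}$, and the induction hypothesis applies. Otherwise all $j_i\ge\nu_l+1$, and

$$v(\mathbf j)\le\frac{\nu_l+2}{\nu_l+1}\,\sigma(\mathbf j)<\frac1{\nu_l}+\frac1{\nu_{l+1}}.$$

This proves the claim.

If $F<1$, each nonzero $r_i$ has $f(r_i)=1/(j_i+1)$ and $r_i<1/j_i$ for some $j_i\ge1$. The claim with $l=1$ gives $\sum_ir_i<h$. For any rational $0\le a/b<1-F$, append $a$ numbers equal to $1/b$. The same conclusion then gives $\sum_ir_i+a/b<h$. Now let $a/b\uparrow1-F$.

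**(b)** Since $\sum_{i\le m}1/(\nu_i+1)=1-1/\nu_{m+1}$, a long enough prefix $(\nu_1,\dots,\nu_m)$ is feasible and has positive objective value. The objective is at most $1/m$, so a maximizing sequence may be taken to have bounded length.

Pass to a subsequence of fixed length in which each coordinate is either constant or tends to infinity. The constant coordinates form a feasible tuple, and its objective value is at least the limit.

**(c)** Otherwise there are tuples of length at most $D$ with $v<\rho$ and $v\to\rho$. Pass to a subsequence as in (b). The constant coordinates alone then have $v=\rho$, contradicting $v<\rho$. ∎

## Appendix B: Proof of Lemma 3

Put $u_n=x_n/t_n$ and $p_{nk}=\Pr\{S_{nk}(t_n)\ge1\}$. Define

$$q_k=\frac1{2K}+\sum_n\frac{u_n}u\,p_{nk}.$$

Then $q_k\ge1/(2K)$, and (8) gives $\sum_{k\in\mathcal B}q_k\le1$. Also, $t_n\ge1/u$ for every transmitter.

Call the independent variables $R_{nk}[i]$, $i\le x_n$, the *pieces* of receiver $k$. Let $I_k$ be their sum and $F_k$ the sum of their $f$-values. Let $\mu_{k,j}$ be the expected number of pieces of size at least $1/j$.

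Multiply (4) and (5) by $u_n$, sum over $n$, and use the concavity of $p\mapsto p^{1/j}$. This gives

$$\mu_{k,j}\le10j\,u\,q_k^{1/j}\qquad(j\le1/u),\tag{12}$$

$$\ln\mathbb E\,e^{\theta F_k}\le u\Big[12\theta+10\sum_{1\le j\le\theta}\frac\theta j\,(q_ke^\theta)^{1/j}\Big]\qquad(\theta\ge1).\tag{13}$$

Given an integer $J$, call a piece *large* if it is at least $1/J$, and *small* otherwise.

### A. The case ρ < h

Write $\alpha=\alpha(\rho)$ and $D=\lceil1/\alpha\rceil$. Take $\eta$ from Lemma 2(c), and set $J=\lceil(D+1)/\eta\rceil$. We may assume $K^\alpha u\le1/J$, since otherwise the claim is trivial with $C\ge J$. Then (12) holds for all $j\le J$, and

$$Ku^{D+1}\le(K^\alpha u)^Du\le u.\tag{14}$$

If $I_k\ge\rho$, one of the following four events occurs. We sum the probability of each over $k\in\mathcal B$.

*1) Some piece is at least 1.* The total probability is at most $\sum_k\mu_{k,1}\le10u$.

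*2) There are more than $D$ large pieces.* By independence, (12) and (14), the total is at most

$$\sum_k\mu_{k,J}^{D+1}\le K(10Ju)^{D+1}\le Cu.$$

*3) The small pieces sum to at least $\eta$.* Their sum is a sum of independent variables in $[0,1/J]$, and its mean is at most $4u$ by (3). The Chernoff bound gives a probability of at most

$$\min\{1,4eu/\eta\}^{\eta J}\le(4eu/\eta)^{D+1}.$$

By (14), the total is at most $Cu$.

*4) There are $m\le D$ large pieces, all below 1, whose sum exceeds $\rho-\eta$.* Here $m\ge1$. The $i$th piece lies in $[1/(j_i+1),1/j_i)$ for some $1\le j_i<J$. Thus $v(\mathbf j)>\rho-\eta$, and Lemma 2(c) gives $v(\mathbf j)\ge\rho$.

Fix such a tuple. A union bound over distinct pieces, followed by (12), bounds its contribution by

$$\sum_k\prod_{i=1}^m\mu_{k,j_i+1}\le(10Ju)^m\sum_kq_k^{\sigma(\mathbf j)}\le(10Ju)^mK^{\max\{0,\,1-\sigma(\mathbf j)\}}\le(10JK^\alpha u)^m.$$

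The second inequality uses $\sum_kq_k\le1$, and the third uses (6). The number of tuples depends only on $\rho$, and $K^\alpha u\le1$. Hence the total is at most $CK^\alpha u$.

Adding the four bounds proves (a).

### B. The case ρ = h

By Lemma 2(a), $I_k\ge h$ implies $F_k\ge1$. Take $\theta=\ln(4/q_k)\in[1,\ell]$. For $C$ large enough, (13) gives

$$\ln\mathbb E\,e^{\theta F_k}\le u\ell(52+40\ln\ell)\le\ln2.$$

Thus $\Pr\{F_k\ge1\}\le2e^{-\theta}=q_k/2$. Summing over $k$ proves (b).

### C. The case ρ > h

Choose an integer $J$ and $\eta\in(0,1]$ such that $(1-1/J)(1+\rho-h)\ge1+2\eta$. Let $F_k'$ be the contribution of the large pieces to $F_k$.

Suppose that $I_k\ge\rho$ and $F_k'<1$. By Lemma 2(a), the small pieces sum to at least $\rho-h+1-F_k'$. By (2), each small piece $r$ has $f(r)\ge(1-1/J)r$. It follows that $F_k\ge1+2\eta$. Therefore

$$\Pr\{I_k\ge\rho\}\le\Pr\{F_k'\ge1\}+\Pr\{F_k\ge1+2\eta\}.$$

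Take $C$ so large that $u\le1/C$ implies both $80J^2u\le\ln2$ and $u(12+80/\eta)\le\eta$.

For the first term, put $\theta=\ln(8/q_k)$. By (12),

$$\ln\mathbb E\,e^{\theta F_k'}\le\sum_{j\le J}\mu_{k,j}e^{\theta/j}\le80J^2u\le\ln2.$$

Hence $\Pr\{F_k'\ge1\}\le q_k/4$.

For the second term, put $\theta=\ln(8/q_k)/(1+\eta)\ge1$, so that $q_ke^\theta=8e^{-\eta\theta}$. Since $ze^{-\eta z}\le1/\eta$ for $z\ge0$, (13) gives

$$\ln\mathbb E\,e^{\theta F_k}\le u\theta(12+80/\eta)\le\eta\theta.$$

Hence $\Pr\{F_k\ge1+2\eta\}\le e^{-(1+\eta)\theta}=q_k/8$. Summing over $k$ proves (c). ∎

## Appendix C: Proof of Lemma 4

The case $Q_s=0$ is trivial. By scaling, assume $Q_s=1$. By increasing the $w_n$ slightly and taking a limit afterwards, assume that all $w_n>0$.

### A. Fixed schedules

Let $\mathcal B$ be a nonempty set of receivers, and let $x=(x_n)$ be a nonzero deterministic vector of transmission counts. For each $n$ with $x_n\ge1$, suppose that $Q_n-Q_k\ge d_n>0$ for all $k\in\mathcal B$. Put

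$$U=\sum_{n:\,x_n\ge1}\frac{w_nx_n}{d_n}.$$

If $U\le1/3$, then $t_n=\lfloor d_n/(3w_n)\rfloor$ is positive and at least $d_n/(6w_n)$. When $\mathcal A=\mathcal B\cap\mathcal K_n$ is nonempty, (1) and (9) give $\Pr\{T_{n,\mathcal A}\le t_n\}\le1/3$. Independence across links then gives

$$\sum_{k\in\mathcal B}\Pr\{S_{nk}(t_n)\ge1\}\le-\ln\Pr\{T_{n,\mathcal A}>t_n\}\le\ln\frac32<\frac12.$$

When $\mathcal A$ is empty, the sum is zero. Thus Lemma 3 applies, with $u\le6U$.

For $\rho<h$, we obtain

$$P\le CK^{\alpha(\rho)}U.\tag{15}$$

After enlarging $C$, this also holds trivially for $U>1/3$.

### B. Weights for crossing a level

For $y\in(0,1)$ different from all the $Q_n$, let $\mathcal B(y)=\{k:Q_k<y\}$. This set contains $c$ but not $s$.

We construct a set $\mathcal Y$ of such levels, of measure at least $1/2$, and weights $\kappa_n(y)$. The weights are positive when $Q_n>y$ and zero otherwise, and they have two properties.

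**(P1)** Let $y\in\mathcal Y$. If a deterministic vector $x$ vanishes on $\mathcal B(y)$ and satisfies $\sum_n\kappa_n(y)x_n\le1$, then with probability at least $1/2$ no $k\in\mathcal B(y)$ has $\sum_nS_{nk}(x_n)\ge\rho$.

**(P2)** For every $n$, $\int_{\mathcal Y}\kappa_n(y)\,dy\le C\,\Gamma_\rho(N)\,w_n$.

*1) The case $\rho\ge h$.* Let $\mathcal Y$ consist of the levels at distance more than $1/(4N)$ from every $Q_n$. Its measure is at least $1/2$. For $Q_n>y$, put

$$\kappa_n(y)=C_1\,\frac{\Gamma_\rho(N)}{\ln N}\cdot\frac{w_n}{Q_n-y}.$$

For a large enough constant $C_1$, (P1) follows from Subsection A and Lemma 3(b) or (c), with $K=N$ and $d_n=Q_n-y$. The integral of $1/(Q_n-y)$ over the levels of $\mathcal Y$ below $Q_n$ is at most $\ln(1+4N)$. This gives (P2).

*2) The case $\rho<h$.* To avoid a factor $\ln N$, split $\mathcal B(y)$ into the shells

$$\mathcal B_i(y)=\{k:2^{-i-1}<y-Q_k\le2^{-i}\},\qquad i\ge0.$$

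We have $\int_0^1|\mathcal B_i(y)|\,dy\le N2^{-i-1}$. Put $K_i=4N2^{-i/2}$, and let $\mathcal Y$ consist of the levels with $|\mathcal B_i(y)|\le K_i$ for all $i$. By Markov's inequality, the excluded measure is at most $\frac18\sum_i2^{-i/2}<\frac12$.

For $Q_n>y$, put

$$\kappa_n(y)=C_1w_n\sum_{i\ge0}\frac{K_i^{\alpha(\rho)}}{Q_n-y+2^{-i-1}}.$$

Apply (15) to each nonempty shell, with $K=K_i$ and $d_n=Q_n-y+2^{-i-1}$. Summing over the shells gives (P1) for large enough $C_1$. Moreover,

$$\int_{\mathcal Y}\kappa_n(y)\,dy\le C_1w_n(4N)^{\alpha(\rho)}\sum_{i\ge0}2^{-i\alpha(\rho)/2}\ln(1+2^{i+1}).$$

The series converges because $\alpha(\rho)>0$. This gives (P2).

### C. Adaptive schedules

Fix $y\in\mathcal Y$. Let $\tau_y$ be the first timeslot at whose end some node of $\mathcal B(y)$ has received a total of at least $\rho$. It is finite almost surely.

Consider an auxiliary run of the strategy, with the same randomness, in which all arrays of links into $\mathcal B(y)$ are replaced by zeros. On any history for which the strategy is undefined, let it stay silent. The auxiliary run is independent of the true arrays of links into $\mathcal B(y)$. By the feedback assumption, it makes the same transmissions as the true run up to and including timeslot $\tau_y$.

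The count vectors of the auxiliary run start at zero, are nondecreasing, and vanish on $\mathcal B(y)$. Only finitely many such vectors satisfy $\sum_n\kappa_n(y)x_n\le1$. Let $x^*$ be the last of them that the auxiliary run visits.

Suppose that $\sum_n\kappa_n(y)X_n\le1$. Then the count vector at the end of timeslot $\tau_y$ is at most $x^*$ in every coordinate. Hence some $k\in\mathcal B(y)$ has $\sum_nS_{nk}(x_n^*)\ge\rho$. Conditioning on $x^*$ and using (P1), this event has probability at most $1/2$. Consequently,

$$\sum_n\kappa_n(y)\,\mathbb EX_n\ge\frac12.$$

Integrating over $\mathcal Y$ and using (P2) gives $\frac14\le C\,\Gamma_\rho(N)\sum_nw_n\mathbb EX_n$. ∎

## Appendix D: Proof of Theorem 2

### A. An outer bound on the full MIA region

Let $\lambda'\in\Lambda_{\rm MIA}(\rho)$, and fix a deterministic backlog matrix $\mathbf Q$. By (7), the numbers $w_n=\omega_n(\mathbf Q)$ satisfy (9) for every commodity.

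Run a rate stable policy for $\lambda'$ for $t$ timeslots. By bounded convergence, the expected number of undelivered packets is $o(t)$. Deliver each of these afterwards along a fixed path from its source, with each node transmitting until the next has decoded. This takes a bounded expected number of additional transmissions per packet. If each transmission by $n$ costs $w_n$, the total expected cost is at most $t\sum_nw_n+o(t)$.

Condition on the arrivals and consider one packet. The arrays of the other packets and the randomization of the policy are independent of its arrays. Its treatment is therefore a single-packet strategy, and Lemma 4 applies to it. Sum over the packets, take expectations, divide by $t$, and let $t\to\infty$. We obtain

$$\sum_{n,c}\lambda_n'^{(c)}Q_n^{(c)}\le C\,\Gamma_\rho(N)\sum_n\omega_n(\mathbf Q).$$

With $C_\rho=2C$, the hypothesis of Theorem 2 thus implies, for every $\mathbf Q$,

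$$\sum_{n,c}\lambda_n^{(c)}Q_n^{(c)}\le\frac12\sum_n\omega_n(\mathbf Q).\tag{16}$$

### B. Lyapunov drift

Now run DIVBAR-ARMIA. In this subsection, the constants in $O(\cdot)$ may depend on the network. Each backlog changes by at most $\Delta=N+A_{\max}$ per timeslot. Since $\overline T_{n,\mathcal A}\ge1$, each $\omega_n$ changes by at most $2\Delta$.

Put $Z_n(\tau)=Q_n^{(c)}(\tau)-Q_k^{(c)}(\tau)$ if $n$ forwards a commodity $c$ packet to $k$ in timeslot $\tau$, and $Z_n(\tau)=0$ otherwise. Let $V(\tau)=\frac12\sum_{n,c}Q_n^{(c)}(\tau)^2$. Expanding the squares and summing over time gives

$$0\le\mathbb EV(t)\le O(t)+\sum_{\tau<t}\mathbb E\Big[\sum_{n,c}\lambda_n^{(c)}Q_n^{(c)}(\tau)-\sum_nZ_n(\tau)\Big].\tag{17}$$

Count a silent timeslot as an epoch of length one. Consider an epoch of node $n$ that starts at $\tau_0$ and has length $T$. Let $z$ be the numerator selected in (7), with $z=0$ for silence. Then

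$$z=\omega_n(\mathbf Q(\tau_0))\;\mathbb E[T\mid\text{history at }\tau_0].$$

The bounds on the increments give

$$\sum_{\tau\in\text{epoch}}Z_n(\tau)\ge z-2\Delta T,\qquad\sum_{\tau\in\text{epoch}}\omega_n(\mathbf Q(\tau))\le T\,\omega_n(\mathbf Q(\tau_0))+2\Delta T^2.$$

The conditional second moments of $T$ are uniformly bounded. At most $t$ epochs start before time $t$, and whether an epoch starts at $\tau_0$ is determined by the history. At most one of these epochs is unfinished at time $t$, and it has $z\le\Delta t$. Summing over the epochs therefore yields

$$\mathbb E\sum_{\tau<t}Z_n(\tau)\ge\mathbb E\sum_{\tau<t}\omega_n(\mathbf Q(\tau))-O(t).$$

Together with (16) and (17), this gives $\sum_{\tau<t}\sum_n\mathbb E\,\omega_n(\mathbf Q(\tau))=O(t)$.

Using singleton sets in (7) along a simple path from $s$ to $c$, we have

$$Q_s^{(c)}\le\Big(\max_{n,\;k\in\mathcal K_n}\overline T_{n,\{k\}}\Big)\sum_n\omega_n(\mathbf Q).$$

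This proves (10).

Finally, the total backlog starts at zero and changes by at most $N^2\Delta$ per timeslot. If it reaches $\varepsilon2^i$ by time $2^i$, its sum up to that time is at least $\varepsilon^24^i/(2N^2\Delta)$. By (10) and Markov's inequality, this has probability $O(2^{-i})$ for fixed $\varepsilon>0$. By the Borel–Cantelli lemma, the total backlog is $o(t)$ almost surely. Rate stability follows. ∎

## Appendix E: Proof of Theorem 3

By (11), we can choose $\delta$ so that

$$(1-\delta)\,v(\mathbf j)+\frac1g\sum_{i=1}^M\frac1i\ge\rho.\tag{18}$$

### A. Throughput with full MIA

Pass every packet through all hubs in order. Each hub other than the destination transmits it once. In stage $l$, after the hub's transmission, the helpers pass the packet around in rounds, each transmitting once per round. As soon as a relay decodes, it takes the packet and sends it to hub $l+1$.

When the rounds begin, every relay of the stage has already received

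$$\frac1g\sum_{i=1}^l\frac1i\ge\frac1g\sum_{i=1}^M\frac1i$$

from the hubs. By (18), a relay decodes if all its $m$ helper links are on in one round. For each relay, this has probability

$$\prod_ip_i=K^{-\sigma(\mathbf j)}g^{-m}\ge1/K.$$

The relays are independent, so a round succeeds with probability at least $1-1/e>1/2$.

Let each stage serve one packet at a time, in order of arrival. Its service times are i.i.d., with mean at most $2+2m\le4m$. The hubs $l<M$ take one timeslot per packet. Different servers use different transmitters, so this tandem of queues is rate stable at input rate $1/(5m)$.

### B. Throughput with single-link accumulation

For a given packet, let $T_{l,i}$ be the number of transmissions after which helper $i$ of stage $l$ has, by itself, delivered at least $1$ to some relay. That link must be on at least $j_i+1$ times. Hence, for $0\le x\le g$,

$$\Pr\{T_{l,i}\le x\}\le K(xp_i)^{j_i+1}=(x/g)^{j_i+1}\le x/g.$$

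Put $T_l=\min\{g,T_{l,1},\dots,T_{l,m}\}$. Then

$$\mathbb ET_l\ge\int_0^{g/m}\Big(1-\frac{mx}g\Big)dx=\frac g{2m}.$$

Assign level $l$ to hub $l$ and to the helpers of stage $l$, and level $l+1$ to the relays of stage $l$. For a delivered packet, trace back from the destination the transmitter from which each node first decoded. This gives a simple path from hub $1$ to hub $2M$.

For each $M\le l<2M$, the path passes from a level at most $l$ to a level above $l$ in one of two ways.

- It uses a link from a helper of stage $l$ to a relay. That helper has made at least $T_l$ transmissions.
- It uses a link from a hub to a relay. That hub has made at least $g$ transmissions for each level the link advances.

The transmitters on the path are distinct. The hubs and helpers have therefore spent at least $\sum_lT_l$ transmissions on the packet.

These sums are bounded and i.i.d. across packets. Under rate stability at rate $\lambda$, all but $o(t)$ of the packets that arrive by time $t$ are delivered by then. The hubs and helpers make at most $(m+2)M$ transmissions per timeslot. The strong law of large numbers gives

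$$\lambda\,\frac{Mg}{2m}\le(m+2)M,$$

so $\lambda\le6m^2/g$.

### C. Choice of parameters

Let $N$ be large.

*1) The case $\rho<h$.* Take a maximizing tuple in (6), with $M=1$, $K=N-m-2$ and $g=K^{\alpha(\rho)}$. Then (11) holds. Since $m$ depends only on $\rho$, the ratio is $\Omega(N^{\alpha(\rho)})$.

In the other two cases, take $M=K=\lfloor\sqrt N/2\rfloor$ and put $L=\ln K$. Then $\sum_{i\le M}1/i>L$. The tuples below have $m=o(K)$, so the network has at most $N$ nodes.

*2) The case $\rho>h$.* Take $\mathbf j=(1)$ and $g=L/\rho$. Then $1\le g\le\sqrt K$, so (11) holds and the ratio is $\Omega(\ln N)$.

*3) The case $\rho=h$.* Put $\varepsilon=(\ln L)^2/L$, and choose $m$ with $1/\nu_{m+1}\le\varepsilon<1/\nu_m$. Since $\nu_{i+1}\ge\nu_i^2$ and $\nu_2=2$, we have $m=O(\ln\ln L)$.

Take $j_i=\nu_i$ for $i<m$. Let $j_m$ be the least positive integer with $1/(j_m+1)\le1/\nu_m-\varepsilon$. Then $1/j_m>1/\nu_m-\varepsilon$, and so

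$$1-\sigma(\mathbf j)=\frac1{\nu_m}-\frac1{j_m+1}\ge\varepsilon,\qquad h-v(\mathbf j)<\varepsilon+\frac2{\nu_{m+1}}\le3\varepsilon.$$

Set $g=L/(3\varepsilon)=L^2/[3(\ln L)^2]$. The second condition in (11) holds because $L/g=3\varepsilon$. The first holds because

$$m\ln g\le2m\ln L\le(\ln L)^2=\varepsilon\ln K.$$

The ratio is at least $g/(30m^3)=\Omega\big((\ln N)^2/(\ln\ln N)^3\big)$. ∎

### D. Two variations

*Continuous distributions.* Add to every link an independent exponential amount with small mean. The full MIA policy still supports the rate $1/(5m)$. If the mean is small enough, then with probability at least $1/2$ the additions total less than $\delta$ on every link over the first $\lceil Mg\rceil$ transmissions of a packet. This event is independent of the $T_l$. On it, the argument of Subsection B still forces at least $\frac12\sum_lT_l$ transmissions. The lower bounds thus lose at most a factor of four.

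*Correlated links.* Independence across links is needed for the threshold. Take $M=1$, $m=\lceil2\rho\rceil$ and an integer $g$. Remove the hub-to-relay links, and index the relays by $\{1,\dots,g^2\}^m$. On each transmission by helper $i$, draw a uniform symbol from $\{1,\dots,g^2\}$, and deliver $1/2$ to exactly those relays whose $i$th coordinate equals it.

One round always gives some relay $m/2\ge\rho$. A helper acting alone must repeat a symbol, which within $x\le g$ transmissions has probability at most $(x/g)^2$. Subsections A and B then give a ratio of $\Omega(g)=\Omega(N^{1/(2m)})$, which is polynomial for every fixed $\rho$.
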